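# A SUBEXPONENTIAL BOUND FOR RANDOM PIVOTING IN NETWORKS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

An upper bound is given for the following problem:

"A minimum-cost flow in a network of $m$ arcs is computed by the simplex method. At each step the entering arc is drawn uniformly at random from those that would lower the cost. How many steps should be expected?"

The expected number is at most $\exp(O(m^{0.98}))$, from any starting basis and for arbitrary real costs, capacities and supplies. It is assumed that an optimum exists, and that the problem is nondegenerate or has been made so by perturbation.

---

Fulkerson and Dantzig [1] put the simplex method for maximal flows in terms of trees, leaving much freedom in the choice of the entering arc. They secured finiteness by perturbation. They also observed that random resolution of ties terminates with probability one, because some successful sequence of choices always has positive probability. Applied to a random entering arc, that reasoning gives a bound exponential in the length of a path to the optimum, and this length can be of order $m$. We shall show that it is enough to be lucky for about $m^{43/44}$ steps at a time.

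The network simplex method can take exponentially many steps [2], although specially designed rules are polynomial [3], [4]. The recursive Random-Facet rule is subexponential for all linear programs [5], [6]. Much less is known about the uniform choice, usually called Random-Edge. The general upper bounds are exponential [7], [8]. There are linear programs on which it needs $\exp(\tilde\Omega(m^{1/4}))$ steps [9], while on shortest path problems it is polynomial (see [10]). No bound of the form $2^{o(m)}$ seems to have been published for minimum-cost flows.

Section I describes the method and states the bound. Section II reduces it to a theorem saying that flows which admit no good short improvement have few essentially different costs. Sections III and IV supply two ways of comparing such flows, and section V combines them.

## I. Description of the Method

One is given a connected directed network with $m$ arcs and no loops, real costs $c_e$, and real supplies $b_v$. A flow is a vector $x\ge0$ with net outflow $b_v$ at each node $v$, and a flow of least cost is wanted. We may suppose that there are at most $m$ nodes.

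Capacities need no separate treatment. An arc $uv$ of capacity $\kappa$ is replaced by arcs $uw$ and $vw$ into a new node of demand $\kappa$, and $b_v$ is increased by $\kappa$. The first arc has the old cost and the second has cost zero. This merely writes out the slack variable, so it preserves the pivots and at most doubles $m$. Maximal flow is the case in which a return arc has cost $-1$ and all other arcs have cost zero.

A *basic flow* is a flow supported on a spanning tree. The tree determines potentials $\pi$, up to a constant, for which the *reduced cost*
$$\bar c_{uv}=c_{uv}+\pi(u)-\pi(v)$$
vanishes on tree arcs. An arc is *eligible* if its reduced cost is negative. A *pivot* adds an eligible arc, pushes as much flow as possible around the resulting cycle, and drops the arc whose flow falls to zero.

We assume *nondegeneracy*: every feasible tree has positive flow on all its arcs. This can be arranged, much as in [1], by adding $\xi^i$ to the flow on the $i$th arc of the starting tree, for small $\xi>0$, and adjusting the supplies.

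For example, let $A$ supply 3 units and let $B,C$ demand 1 and 2. Take arcs $AB$ and $BC$ of cost 1, and two arcs $AC$ of costs 5 and 3. The tree consisting of $AB$ and the dearer $AC$ has cost 11, and both other arcs are eligible. Entering $BC$ gives the optimal cost 5. Entering the cheaper $AC$ gives cost 7, after which $BC$ enters. The expected number of pivots is $3/2$.

**Theorem 1:** *Suppose the problem is nondegenerate and has an optimal solution. Suppose that at every pivot, whatever the past, each eligible arc is chosen with probability at least $p>0$. Then from any basic flow the expected number of pivots is at most*
$$\exp\Big(O\big(m^{43/44}(\log^4 m+\log(1/p))\big)\Big).$$
*For the uniform choice it is at most $\exp(O(m^{0.98}))$. The implied constants are absolute.*

We first normalize the data, in the spirit of [11]. The feasible trees and the pivots between them depend only on the signs of the subset sums of $b$ and of the $\{0,\pm1\}$-combinations of $c$. Require each such sum to be $\ge1$, $=0$ or $\le-1$ according to its sign. The resulting systems are feasible, and by Cramer's rule they have integer solutions with entries at most $m!$ in absolute value. We may therefore assume that basic flows and costs of simple cycles are integral and bounded by $U=m\cdot m!$.

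Throughout, $m$ is sufficiently large, and
$$\ell=\lceil m^{1/44}\rceil,\qquad B=\lceil m/\ell^3\rceil,\qquad r=(\ell+1)B,\qquad k=2\ell r=\Theta(m/\ell).$$

We shall often use the fact that a circulation is a positive combination of at most $m$ simple cycles, each traversing its arcs in the direction given by the sign of the circulation. Such cycles are called *conformal*. Their amounts can be taken integral if the circulation is integral.

## II. Reduction to a Counting Problem

Let $x$ be a basic flow and let $\delta>0$. The directed graph $D_\delta(x)$ has a *forward step* of cost $c_e$ along every arc $e$. It also has a *backward step* of cost $-c_e$ along every arc with $x_e\ge\delta$.

A forward step with $x_e<\delta$ has *length* 1, and every other step has length 0. Thus the length of a walk counts only its steps along nearly empty arcs. As $\delta$ decreases, steps are added and lengths do not increase.

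**Lemma 1:** *If $D_\delta(x)$ has a simple cycle $\Gamma$ of negative cost and length at most $k$, then some sequence of at most $k$ pivots from $x$ saves at least $\delta|c(\Gamma)|/m$.*

*Proof.* Let $\mu$ be $|c(\Gamma)|$ divided by the number of steps of $\Gamma$. Choose $\omega$ on the nodes of $\Gamma$ so that along each step it increases by the cost of the step plus $\mu$. For the current tree, call $\varphi=\pi-\omega$ the *height* of a node of $\Gamma$. A step $u\to w$ of $\Gamma$ has reduced cost $\varphi(u)-\varphi(w)-\mu$.

As long as the total amount pushed is less than $\delta$, take a lowest node and the step of $\Gamma$ leaving it. Its reduced cost is at most $-\mu$, so its arc is outside the tree. Every arc with $x_e\ge\delta$ still has positive flow. Hence this is one of the at most $k$ forward steps of length 1, and its arc is eligible. Enter it.

We claim that an entered arc $e=uw$ stays in the tree, and that all nodes of $\Gamma$ on its tail side in the tree have height at least $\varphi(u)$.

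Assume this before $e'=u'w'$ enters. Since $\varphi(w)<\varphi(u)$, the lowest node $u'$ is on the head side of $e$. The tree path from $w'$ to $u'$ can therefore traverse $e$ only forward, so $e$ does not leave.

The leaving arc splits the old tree into parts $X\ni u'$ and $Y\ni w'$. Keep the heights in $Y$ fixed. Those in $X$ rise by a common amount, and $u'$, the lowest of them, reaches $\varphi(w')+\mu$. This proves the claim for $e'$.

If $e$ is off the path, or lies in $X$, its new tail side is contained in its old one and moves together with $e$. If $e$ is on the path and lies in $Y$, its old tail side is unmoved and contains $w'$. It gains only $X$, where the heights now exceed $\varphi(w')\ge\varphi(u)$. The claim follows.

No arc enters twice, so within $k$ pivots the total amount pushed reaches $\delta$. Each unit saves at least $\mu\ge|c(\Gamma)|/m$. ∎

Call a basic flow $x$ **$\gamma$-critical** if, for every $\delta>0$, every closed walk of length at most $k$ in $D_\delta(x)$ has cost at least $-\gamma/\delta$.

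Let $g(x)$ be the largest saving obtainable from $x$ in at most $k$ pivots. A closed walk of length at most $k$ splits into simple cycles, at most $k\le m$ of which have positive length. The others use only tree arcs and cost nothing. Lemma 1 therefore gives:

**Corollary:** *The flow $x$ is $\gamma$-critical for every $\gamma\ge m^2g(x)$.*

The main work is to prove the following.

**Theorem 2:** *With the data normalized as in section I, let $\gamma\ge1$ and let $F$ be a set of $\gamma$-critical basic flows. Then a fraction at least $\exp(-O(k\log^4m))$ of the members of $F$ have costs within $\gamma\, m^{O(\ell^4)}$ of one another.*

To deduce Theorem 1, divide the computation into stretches of $k$ pivots, the last possibly shorter. Call a stretch starting at $x$ *lucky* if it saves $g(x)$. Whatever the past, this has probability at least $p^k$.

Group the starting flows of lucky stretches by the integer $i$ for which $2^i\le g(x)<2^{i+1}$. There are $O(m\log m)$ groups. The flows in group $i$ are $2^{i+1}m^2$-critical, and their costs differ pairwise by at least $2^i$. By Theorem 2 the group has at most $\exp(O(k\log^4m))$ members.

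This bounds the number of lucky stretches in every run. The expected number of all stretches is at most $p^{-k}$ times as large, and Theorem 1 follows.

## III. Comparison of Two Critical Flows

Fix $\gamma\ge1$. Let $q$ be a power of two with $4m\le q<8m$, put $\Lambda=q^2$, and let $\delta_0$ be the least power of $\Lambda$ exceeding $U$. A *level* is a number $2^i\le\delta_0$, where $i$ is any integer.

The next lemma is the familiar ball-growing argument [12], in the form used for graphs undergoing deletions [13].

**Lemma 2:** *Consider a sequence of graphs made of steps, each obtained from the preceding one by removing steps and raising lengths of forward steps from 0 to 1. Let $t\ge\ell$. Going through the sequence, one can permanently delete $O(m\log^2m/t)$ steps in all, each of length 1 when deleted, so that at every stage distances within each strong component are less than $t$.*

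*Proof.* Let the volume of a node set be the sum of its degrees in the network. Suppose a strong component contains nodes $u,v$ at distance at least $t$. Within the component, the balls of radius $\lfloor t/3\rfloor$ out of $u$ and into $v$ are disjoint. One of them, say the first, has at most half the component's volume.

As its radius grows from 0 to $\lfloor t/3\rfloor$, some unit increase multiplies its volume by only $1+O(\log m/t)$. At that radius, delete the steps from the ball to the rest of the component. They have length 1, and their number is at most the increase in volume.

Charge them to the nodes of the ball in proportion to degree. The component of each charged node loses at least half its volume, so a node is charged $O(\log m)$ times. Repeat as long as necessary. ∎

Let $x$ be $\gamma$-critical. A step is *cheap at level $\delta$* if it lies on a closed walk in $D_\delta(x)$ of length at most $r$ and cost at most $\gamma/\delta$. The cheap steps can only disappear as $\delta$ increases.

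Apply Lemma 2 to them in order of increasing level, with $t=\ell$. Let $S(x)$ record each deleted arc $e$ together with its level of deletion $\delta_e$. Then $x_e<\delta_e$.

A step is **inner at $\delta$** if it is cheap, has not been deleted, and lies within a strong component of the graph of such steps. An arc is inner if its forward step is. We have:

(a) Steps of length zero are inner. A step inner at one level is inner at all lower levels.

(b) Nothing is deleted at levels $\delta\le1$, since the whole tree then has length zero. At levels $\delta\le1/U$ every arc is inner, by its cycle in the tree.

(c) If $S(x')=S(x)$ and $x'_e\ge\delta$, then $e$ has not been deleted for $x$ by level $\delta$. Otherwise we would have $x'_e<\delta_e\le\delta$.

A long walk of inner steps can be shortened at little cost.

**Lemma 3:** *Let $P$ and $P'$ be walks of steps inner at $\delta$, with the same first node and the same last node. If $P$ has length $h$ and $P'$ has length at most $\ell$, then*
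$$c(P')\le c(P)+(1+2h/k)(\ell+1)\gamma/\delta .$$

*Proof.* An inner walk $W$ of length at most $\ell$ has a return walk of length at most $\ell(r-1)$ and cost at most $-c(W)+\ell\gamma/\delta$. To obtain it, reverse the steps of length zero directly, and reverse each other step by the rest of its cheap closed walk.

Cut $P$ into at most $1+2h/k$ parts $P_i$ of length at most $k/2$. Let $W_i$ be an inner walk of length at most $\ell$ from the start of $P$ to the end of $P_i$. Take $W_0$ empty and the last $W_i$ equal to $P'$.

The walks $W_{i-1}$, $P_i$ and the return walk of $W_i$ form a closed walk of length at most $\ell r+k/2=k$. Criticality gives
$$c(W_i)\le c(W_{i-1})+c(P_i)+(\ell+1)\gamma/\delta .$$
Sum over $i$. ∎

**Lemma 4:** *Let $x,x'$ be $\gamma$-critical with $S(x)=S(x')$, and let $\delta$ be a level. Let $\Gamma$ be a simple cycle with $x'_e\ge\delta$ on its forward arcs and $x_e\ge\delta$ on its backward arcs. Suppose that at level $\delta$ at most $B$ forward arcs fail to be inner for $x$, and at most $B$ backward arcs fail to be inner for $x'$. Then $|c(\Gamma)|\le m\gamma/\delta$, and every arc of $\Gamma$ is inner for $x$ at level $\delta/q$.*

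*Proof.* The cycle lies in $D_\delta(x)$. Replace each maximal run of inner steps by an inner walk of length less than $\ell$. If all steps are inner, replace $\Gamma$ by the empty walk.

The resulting closed walk $W$ has length at most $r$. By Lemma 3,
$$c(W)\le c(\Gamma)+(B+2m/k)(\ell+1)\gamma/\delta\le c(\Gamma)+(m-1)\gamma/\delta .$$
Since $c(W)\ge-\gamma/\delta$, we get $c(\Gamma)\ge-m\gamma/\delta$. The same argument for $x'$ and the reversed cycle gives $c(\Gamma)\le m\gamma/\delta$.

Thus $c(W)\le q\gamma/\delta$, and all steps of $W$ are cheap at $\delta/q$. None has been deleted, by (a) and (c). Since $W$ is closed, they are inner at $\delta/q$. The steps of $\Gamma$ not on $W$ were inner already. ∎

## IV. Comparison of Many Potentials

Lemma 4 fails when too many arcs have to be treated at once. For that case we show that approximately optimal potentials, in the sense used in cost scaling [14], fall into few clusters when the flows have a moderate number of binary digits.

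In this section the network has at most $n$ nodes and at most $n$ arcs. Each arc has integer bounds $\alpha_e<\beta_e$. A nonempty set $Z$ of nodes is *pinned*, with prescribed potentials $\zeta$. The other nodes have prescribed integer supplies. Arcs with both ends in $Z$ are ignored.

For a cost vector $d$, a *solution* is a pair $(y,\pi)$ with these properties:

- The vector $y$ is integral, respects the bounds, and meets the supplies outside $Z$. Also $\pi=\zeta$ on $Z$.
- The reduced costs satisfy $\bar d_e>0\Rightarrow y_e=\alpha_e$ and $\bar d_e<0\Rightarrow y_e=\beta_e$.
- Every node can be reached from $Z$ by residual steps of reduced cost zero. A residual step goes forward on an arc with $y_e<\beta_e$, or backward on an arc with $y_e>\alpha_e$.

**Lemma 5:** *If a solution exists for $(d,\zeta)$, one exists for every $(d',\zeta')$. Any two such solutions satisfy*
$$\|\pi-\pi'\|_\infty\le\|\zeta-\zeta'\|_\infty+\|d-d'\|_1 .$$

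*Proof.* For existence, absorb $\zeta'$ into the costs and contract $Z$. Take an integral optimal flow and the shortest-path distances from $Z$ in its residual graph. All nodes are reachable, because two feasible flows differ by residual cycles and hence have the same reachability relation.

For the inequality put $f=\pi'-\pi$. Let $\max_Zf<t<\max f$ and $X=\{f>t\}$. Suppose that on every arc with just one end in $X$, the values of $f$ differ by more than $|d_e-d'_e|$.

Arcs entering $X$ then have $\bar d'_e<\bar d_e$, and hence $y'_e\ge y_e$. Arcs leaving $X$ have $\bar d'_e>\bar d_e$ and $y'_e\le y_e$. Conservation forces $y'=y$ on all these arcs. Some residual step of $(y,\pi)$ enters $X$ with reduced cost zero. For $(y',\pi')$ it is residual with negative reduced cost, which is impossible.

So every such $t$ lies between the values of $f$ at the ends of an arc where they differ by at most $|d_e-d'_e|$. Hence $\max f-\max_Zf\le\|d-d'\|_1$. Now interchange the two solutions. ∎

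**Lemma 6:** *Let $Z$ be a single node of potential zero, let all bounds be $0$ and $2^\rho$, and fix the supplies. Here $\rho\ge1$ and $s\ge2$ are integers, and $\varepsilon>0$. Consider a finite family whose members are cost vectors $d$ with $\|d-c\|_\infty\le\varepsilon$, each with a solution. Then a fraction at least $\exp(-O((n/s)\log n))$ of the members have potentials agreeing everywhere within $O(s^3\rho^3\varepsilon)$.*

*Proof.* Put $\eta=1/(s(\rho+1))$ and $\Delta=13\varepsilon s/\eta^2$. We proceed in rounds $\tau=2^\rho,2^{\rho-1},\dots,1$, as in capacity scaling [15]. Members will be discarded, bounds narrowed and nodes pinned.

At the start of a round, the surviving members have solutions for common bounds and common $Z,\zeta$. Every arc has $\beta_e-\alpha_e\ge\tau$. Call it *narrow* if equality holds and *wide* otherwise. On the unpinned nodes, the wide arcs form components of fewer than $s$ nodes. All this holds initially.

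*Step 1: remove rare behavior.* For each arc consider the two properties
$$y_e\ge\alpha_e+\tau/2,\qquad y_e\le\beta_e-\tau/2 .$$
Whenever a property holds for a positive fraction less than $\eta$ of the members, discard those members. A fraction at least $(1-\eta)^{2n}$ survives.

Call an arc *live* if each property now holds for a fraction at least $\eta$. On any other arc, all members are at distance less than $\tau/2$ from the same bound.

*Step 2: bound the reduced costs of live arcs.* Take two members, contract $Z$, and decompose $y'-y$ into conformal cycles. In the direction of such a cycle $\Gamma$, each step has $\bar d\ge0\ge\bar d'$. Since $\pi=\pi'$ on $Z$, summing $\bar d-\bar d'$ around $\Gamma$ gives
$$\sum_{e\in\Gamma}\big(|\bar d_e|+|\bar d'_e|\big)\le2\varepsilon|\Gamma|,\tag{1}$$
where $|\Gamma|$ is the number of arcs.

A cycle with $j$ narrow arcs has $|\Gamma|\le s(j+1)$. If $j=0$, each of its arcs has $|\bar d_e|\le2\varepsilon s$. Otherwise the right side of (1) is at most $4\varepsilon sj$, and the narrow arcs carry at most $n\tau$ units of $y'-y$ in all. Therefore
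$$\sum_e\min(|y'_e-y_e|,\tau)\,|\bar d_e|\le6\varepsilon sn\tau .$$

If $e$ is live and $\bar d_e\ne0$, then $y_e$ is at a bound, and $|y'_e-y_e|\ge\tau/2$ for a fraction at least $\eta$ of the members. Averaging over the second member shows that every member satisfies
$$\sum_{e\text{ live}}(|\bar d_e|+\varepsilon)\le13\varepsilon sn/\eta=\eta n\Delta .\tag{2}$$

*Step 3: make potentials agree on large components.* Call a component of live arcs on the unpinned nodes *large* if it has at least $s$ nodes. Fix a rooted spanning tree in each large component.

For a given member, weight the tree arcs by $|\bar d_e|+\varepsilon$. Cut the trees at weighted depths spaced $\Delta$ apart. By (2), some offset cuts at most $\eta n$ arcs. Call the roots and the lower ends of the cut arcs *hubs*. From the nearest hub at or above a node down to that node, the change in $\pi$ is within $\Delta$ of the $c$-cost of the tree path.

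By Lemma 5, the members' potentials at any node lie in an interval of length $2n\varepsilon$. Classify the members by their hubs and by their potentials at the hubs to within $\varepsilon$, and keep the largest class. This loses a factor $n^{O(1)}$ per hub. The survivors agree within $2\Delta+\varepsilon$ on all large components.

*Step 4: prepare the next round, if $\tau>1$.* On each arc that is not live, shrink the interval to width $\tau/2$ at the bound near which all members lie. No member attains the new bound, so the solutions remain solutions.

Pin the large components, first at each member's own potentials. Then move the pinned values to those of one fixed member. By Lemma 5 each member has a new solution, whose potential differs from its old one by at most $2\Delta+\varepsilon$ everywhere. The wide arcs of the next round are live arcs of this one, so the conditions for starting a round hold.

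*The last round.* When $\tau=1$, stop after Step 3. By integrality, all members have the same flow on every arc that is not live.

For each member, choose a forest reaching all nodes from $Z$ by residual steps of reduced cost zero. Some residue class of depths modulo $s$ contains at most $n/s$ nodes. Classify once more, by these nodes and their potentials to within $\varepsilon$, and keep the largest class.

Take two survivors and put $f=\pi'-\pi$. Consider a step $u\to v$ of the first member's forest, with $v$ in a component that is not large. If $y=y'$ on its arc, the step is residual for the second member too, and has nonnegative reduced cost there. Otherwise the arc lies on a conformal cycle of at most $s$ live arcs, and (1) gives $|\bar d'_e|\le2\varepsilon s$. In either case
$$f(v)\le f(u)+2\varepsilon(s+1).$$

Going back at most $s$ steps from any node, we meet $Z$, a large component or a chosen node. Hence $f\le2\Delta+\varepsilon+2\varepsilon s(s+1)$, and likewise for $-f$.

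Adding the changes made in Step 4, the original potentials agree within $O(\rho\Delta)=O(s^3\rho^3\varepsilon)$. There are at most $n/s$ large components over all rounds, and $(\rho+1)\eta n=n/s$. The surviving fraction is therefore as stated. ∎

## V. Proof of the Counting Theorem

We pass repeatedly to subsets of $F$, keeping the same name. The aim is to make every arc that carries much flow in one member inner at a high level for all members. We work downward through the sizes of the flows.

**Division into blocks.** Fix $x\in F$. Call a power $\delta$ of $\Lambda$, with $1/\Lambda\le\delta\le\delta_0$, *admissible* if at most $m/\ell^4$ of the numbers $x_e$ lie in $[\delta,\Lambda\delta)$. Both ends of the range are admissible, and fewer than $\ell^4$ powers are not.

Define $\delta_0>\delta_1>\dots>\delta_J=1/\Lambda$ as follows.

- If some admissible $\delta<\delta_{j-1}$ has at most $B$ of the $x_e$ in $[\delta,\delta_{j-1})$, let $\delta_j$ be the least such $\delta$. Call block $j$ *sparse*.
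- Otherwise let $\delta_j$ be the next admissible value below $\delta_{j-1}$. Call block $j$ *dense*.

A dense block has $\delta_{j-1}/\delta_j\le R$, where $R=\Lambda^{\ell^4}$. Any two consecutive blocks contain more than $B$ of the $x_e$, so $J=O(\ell^3)$. Put
$$T_j(x)=\{e:x_e\ge\delta_j\},\qquad G_j=\{e:\delta_j\le x_e<\Lambda\delta_j\}.$$

Call a level $\delta\le\delta_0/(2q)$ *busy* if more than $B$ arcs are inner at $\delta$ but not at $2q\delta$. Each arc is counted at $O(\log m)$ levels, so there are $O(\ell^3\log m)$ busy levels.

Record $S(x)$, the $\delta_j$, the types of the blocks, the sets $G_j$, and the busy levels. The record has $O(k\log^2m)$ items, each with $m^{O(1)}$ possible values. Losing a factor $\exp(O(k\log^3m))$, we may assume that all members of $F$ have the same record. This has the following consequence.

(d) If $x,x'\in F$, every arc $e\in T_j(x')\setminus T_j(x)$ is a forward arc of a simple cycle whose forward arcs are in $T_j(x')$ and whose backward arcs are in $T_j(x)$.

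Indeed $e\notin G_j$, so $x'_e-x_e>(\Lambda-1)\delta_j\ge m\delta_j$. Some conformal cycle of $x'-x$ through $e$ therefore has amount at least $\delta_j$.

We shall arrange, for $j=0,1,\dots,J$, that
$$\text{for all }x,x'\in F,\text{ every arc of }T_j(x')\text{ is inner for }x\text{ at }\delta_j/\Lambda.\tag{$I_j$}$$
This is vacuous for $j=0$. Assume $(I_{j-1})$, and note that $\delta_j\le\delta_{j-1}/\Lambda$. Arcs of $T_j(x)$ need no attention, by (a).

**A sparse block.** At level $\delta_j$, at most $B$ arcs of $T_j(x')$ fail to be inner for $x$, and conversely. Lemma 4, applied to the cycles in (d), gives $(I_j)$. No members are lost.

**A dense block.** Let $H(\delta)$ be the assertion that every arc of every $T_j(x')$ is inner at $\delta$ for every $x\in F$. By (b) it holds at low levels. We double $\delta$ until it reaches $\delta_j/\Lambda$.

Assume $H(\delta)$, with $2\delta\le\delta_j/\Lambda$. If $\delta$ is not busy, Lemma 4 at level $2q\delta$, applied to the cycles in (d), gives $H(2\delta)$ without loss.

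Suppose then that $\delta$ is busy. Put
$$A=\bigcup_{x'\in F}T_j(x'),\qquad A_0=\bigcup_{x'\in F}T_{j-1}(x'),$$
$$\varepsilon_0=\frac{3(\ell+1)\gamma}{k\delta},\qquad \varepsilon=\ell\varepsilon_0,\qquad s=\ell^7 .$$
Since $\delta_j\ge k\delta$, we have $(\ell+1)\gamma/\delta_j\le\varepsilon_0$. We obtain $H(2\delta)$ in three steps.

*Step 1: find nearly optimal potentials.* For $x\in F$, consider the steps of $D_{\delta_j}(x)$ that are inner at $\delta$, with their lengths at $\delta_j$.

A cycle of such steps, of length $h$, costs at least $-h\varepsilon_0$. For $h=0$ its cost is zero. For $1\le h\le k$ use criticality at $\delta_j$. For $h>k$ use Lemma 3 at $\delta$, with $P'$ empty.

Hence there are potentials whose reduced costs vanish on $T_j(x)$ and are at least $-\varepsilon_0$ on all arcs inner at $\delta$. By $H(\delta)$, these arcs include $A$.

An arc $e\in A_0$ is inner at $\delta_j$, by $(I_{j-1})$. It therefore lies on a closed walk of length at most $\ell$ whose steps are inner at $\delta_j$. By Lemma 3 with $P$ empty, this walk costs at most $\varepsilon_0$. So the reduced cost of $e$ is at most $\ell\varepsilon_0=\varepsilon$.

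Now adjoin a root, with an arc of cost zero to every node. Allow forward steps on the root arcs and on $A$, and backward steps on $T_j(x)\cup A_0$. Add $\varepsilon$ to the cost of each step on an arc of $A\setminus T_j(x)$. The potentials just found show that there is no negative cycle.

Take a tree of cheapest paths from the root, and let $\pi_x$ give the costs of these paths. The reduced costs of $c$ with respect to $\pi_x$ satisfy
$$\bar c=0\text{ on }T_j(x),\qquad \bar c\ge-\varepsilon\text{ on }A,\qquad|\bar c|\le\varepsilon\text{ on }A_0\text{ and on the tree}.\tag{3}$$
They are nonnegative on the root arcs.

*Step 2: construct small integral flows with common supplies.* Fix $x^0\in F$ and let $E=A_0\cup G_j$. Outside $E$, the circulation $(x-x^0)/\delta_j$ is bounded by $R$ in absolute value.

Replace its restriction to $E$ by a vector $w$, supported on a spanning forest of $E$, with the same net inflows. Summing inflows over one side of a forest arc shows that $|w_e|\le mR$.

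Consider the vector equal to $w+2mR$ on $E$ and to $x/\delta_j$ elsewhere. Its net inflows $\nu_v$ do not depend on $x$. Round each coordinate down. The result is supported on $T_j(x)\cup A_0$, is at least $\Lambda$ there, and has net inflows within $m$ of $\nu$.

Along the tree of Step 1, send to each node $v$ the integer amount that raises its net inflow to $\lceil\nu_v\rceil+m$. The total sent is at most $3m^2<\Lambda$, so arcs traversed backward remain positive. We obtain a nonnegative integral flow $y$ on $A$ and the root arcs, with supplies independent of $x$. Its entries are less than $2^\rho$, for a common $\rho=O(\ell^4\log m)$.

Put $d_e=c_e-\bar c_e$ where $|\bar c_e|\le\varepsilon$, and $d_e=c_e$ elsewhere. By (3), $(y,\pi_x)$ is a solution for $d$ in the sense of section IV, with the root pinned.

Apply Lemma 6 with $n=2m$. After a loss of $\exp(O((m/s)\log m))$, the potentials $\pi_x$ agree within $O(s^3\rho^3\varepsilon)$. Let $A_1$ be the union of the sets $T_j(x')$ over the survivors. Each arc of $A_1$ has reduced cost zero for some survivor. Hence for every survivor,
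$$|\bar c_e|=O(s^3\rho^3\varepsilon)\qquad(e\in A_1).\tag{4}$$

*Step 3: find short cheap cycles.* For each survivor $x$, apply Lemma 2 with $t=s$ to the single graph formed by the steps of $D_{\delta_j}(x)$ on $A_1$. Losing a factor $\exp(O((m/s)\log^3m))$, assume that the deleted arcs are the same for all members. They then belong to no $T_j(x')$.

A cycle $\Gamma$ given by (d) thus lies in one strong component of what remains. Each of its steps lies on a closed walk there of length at most $s\le r$.

The cost of that walk is the sum of its reduced costs, and steps of length zero contribute nothing. Since $\varepsilon=O(\ell^3\gamma/(m\delta))$, equation (4) bounds the cost by
$$O(s^4\rho^3\varepsilon)=O\!\left(\frac{\ell^{43}\log^3m}{m}\right)\frac\gamma\delta\le\frac{\gamma}{2\delta}.$$

So all steps of $\Gamma$ are cheap at $2\delta$. By (c) they survive the deletions recorded in $S(x)$. As $\Gamma$ is closed, they are inner at $2\delta$. This proves $H(2\delta)$ and completes the induction.

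**Conclusion.** Busy levels are met $O(\ell^6\log m)$ times over all blocks. Since $s=\ell^7$, the total loss is a factor $\exp(O(k\log^4m))$.

Let $x,x'$ be survivors, and decompose $x'-x$ into at most $m$ conformal cycles with integral amounts. Consider one of them, $\Gamma$, with amount $\theta\in[\delta_j,\delta_{j-1})$.

If block $j$ is dense, $(I_j)$ allows Lemma 4 at level $\delta_j/\Lambda$. This gives $\theta|c(\Gamma)|\le m\Lambda R\gamma$.

If block $j$ is sparse, take the highest level $\delta\le\min(\theta,\delta_{j-1}/\Lambda)$, so that $\delta\ge\theta/(2\Lambda)$. By $(I_{j-1})$, the forward arcs of $\Gamma$ that are not inner for $x$ at $\delta$ lie in $T_j(x')\setminus T_{j-1}(x')$. There are at most $B$ of them, and likewise for the backward arcs. Lemma 4 gives $\theta|c(\Gamma)|\le2m\Lambda\gamma$.

The costs of $x$ and $x'$ therefore differ by at most $m^2\Lambda R\gamma=\gamma\,m^{O(\ell^4)}$. This proves Theorem 2, and with it Theorem 1. ∎

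Since only a lower bound on the probabilities was used, any entering rule becomes subexponential on nondegenerate network problems if, at each step, it is replaced with probability $1/m$ by a uniform choice.

No attempt has been made to optimize the exponent $43/44$, and the bound is not offered as an estimate of practical running time. The perturbation is used in an essential way, to make every pivot save something. The theorem makes no assertion about degenerate problems in which ties for the leaving arc are also broken at random.
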